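# Consistent Query Answering for Large Queries via Gaifman Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined complexity of consistent query answering parameterised only by the treewidth $t$ of the Gaifman graph of Hankala, Hannula, Mahmood and Meier. The vertices of this graph are facts, and its edges record conflicts and joins. First, for functional dependencies and self-join-free Boolean conjunctive queries with $m$ atoms, we decide whether all repairs satisfy the query in time $(m+1)^{O(2^t/\sqrt t)}$ times a fixed polynomial. Second, we prove that the exponent $2^t/\sqrt t$ is optimal up to a constant factor under the Exponential Time Hypothesis, already for primary keys. Third, we show that counting the satisfying repairs in this setting is #P-hard at treewidth two, whereas both problems are fixed-parameter tractable in treewidth plus arity.

## 1 Introduction

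A database that violates its constraints can usually be corrected in many ways. Arenas et al. [2] proposed to consider all minimal corrections, called *repairs*, and to accept a Boolean query if each of them satisfies it. This is *consistent query answering* (CQA). For primary keys and self-join-free conjunctive queries, Koutris and Wijsen [19] classified its data complexity.

Less is known when the query is part of the input. The problem is then $\Pi_2^p$-complete for conjunctive queries and keys [3]. Hannula [17] recently showed that this persists for self-join-free queries with unary primary keys and acyclic attack graphs. He obtained polynomial time when, in addition, boundedly many variables determine all others through the keys.

Another approach restricts how the facts interact. Hankala et al. [16] associate two structures with an instance: the *solution-conflict hypergraph*, of treewidth $\mathrm{tw}_H$, and the *Gaifman graph*, of treewidth $\mathrm{tw}_G$. In the Gaifman graph, two facts are adjacent if they conflict or if they join as images of two linked query atoms. Using Courcelle's theorem, they prove that CQA is fixed-parameter tractable in $\mathrm{tw}_G$ plus the number of query atoms.

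This graph can be built in polynomial time for queries of any size, and it already reflects the shape of the query. We therefore ask: *what does bounded $\mathrm{tw}_G$ achieve on its own, when the query is arbitrarily large?*

The closest work in graph algorithms is by Cygan et al. [8], on hitting all colour-preserving copies of a fixed pattern $H$ in a graph of treewidth $t$. For connected $H$ other than a clique, they obtain time $2^{O(t^{\mu(H)})}n$, where $\mu(H)$ is the largest size of a minimal separator of $H$. The hidden constant depends on $H$. Our question concerns the opposite regime, with fixed treewidth and a growing pattern. In that regime, probabilistic query evaluation is known to be #P-hard on very simple instances when self-joins are allowed [1].

**Our Contributions.** For self-join-free conjunctive queries and functional dependencies, we show that CQA is in polynomial time for every fixed value $t$ of $\mathrm{tw}_G$. Under the Exponential Time Hypothesis (ETH), the optimal degree of the polynomial is
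$$\Theta\big(2^t/\sqrt t\,\big),$$
the order of the size of a largest antichain of subsets of a bag (Theorems 4.8 and 5.1). The algorithm also handles inequalities and denial constraints with boundedly many relational atoms. With a larger exponent, it handles queries that use each relation name a bounded number of times.

For self-join-free queries without inequalities, we can replace the number of atoms in the result of [16] by the arity. The dependence on the treewidth is then double exponential, which is necessary under ETH. With unbounded arity, counting and deciding separate: counting is #P-hard at treewidth two. Table 1 summarises the results.

| Parameter | CQA, self-join-free | #CQA, self-join-free | CQA, with self-joins |
|---|---|---|---|
| $t=\mathrm{tw}_G$ | XP and co-W[1]-hard; degree $\Theta(2^t/\sqrt t)$ under ETH (T4.8, T5.1) | #P-hard for $t\le2$ (T6.2) | $\Pi_2^p$-complete for $t\le10$ (P3.1) |
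| $\mathrm{tw}_G$ + arity | FPT (C4.9) | FPT (T6.1) | as above, with arity 3 (P3.1) |
| $\mathrm{tw}_G$ + atoms | FPT [16] | FPT (T6.1) | FPT [16] |

*Table 1. Combined complexity for Boolean conjunctive queries and functional dependencies. All lower bounds hold for primary keys.*

The algorithm stores only a representative family of partial repairs, a standard idea [11]. Marx et al. [21] use representative families for another problem whose counting version is harder than its decision version. Our *pieces* are essentially the chunks of [8], and our bookkeeping for the maximality of repairs follows [16]. The main new step is Lemma 4.5: at each bag, the failure of the query has a certificate described by one labelled antichain and a lower-order number of additional bits.

Our main lower bound combines the list-colouring reduction of Fellows et al. [9] with addressing by a Sperner family, a device that Foucaud et al. [13] used for double-exponential lower bounds. Polynomials of necessarily exponential degree are also known for colouring parameterised by clique-width [10].

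## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a set $C$ of vertices of a graph, $N(C)$ is the set of vertices outside $C$ that have a neighbour in $C$.

### 2.1 Databases and queries

A *database* $\mathbf{db}$ is a finite set of facts. A *Boolean conjunctive query* (BCQ) is an existentially closed, nonempty conjunction of relational atoms. A $\mathrm{BCQ}^{\neq}$ may also contain inequalities between a variable and a different term, provided that all variables occur in relational atoms. From now on, "atom" means "relational atom". The *multiplicity* of a query is the largest number of its atoms that share a relation name. A query of multiplicity one is *self-join-free*.

A *denial constraint* (DC) is the negation of an existentially closed, nonempty conjunction of atoms, possibly with equalities and inequalities on their variables. Functional dependencies (FDs) and primary keys (PKs) are expressible by DCs with two atoms. **Throughout, $\Sigma$ is a set of DCs, each having at most a fixed constant number of atoms.** This covers arbitrary sets of FDs.

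A *conflict* is a minimal subset of $\mathbf{db}$ that violates $\Sigma$. Under our assumption, all conflicts can be listed in polynomial time. A subset of $\mathbf{db}$ is *consistent* if it contains no conflict, and a *repair* is a maximal consistent subset. Under PKs, a repair selects one fact from each *block*, that is, from each maximal set of facts with the same relation name and key value. We underline key positions. If nothing is underlined in a query atom, all positions of its relation form the key.

An instance is a triple $\mathcal I=(\mathbf{db},\Sigma,q)$ of size $\|\mathcal I\|$, and the schema is part of the input. The problem CQA asks whether every repair satisfies $q$. The problem #CQA asks how many do. A repair that does not satisfy $q$ is *falsifying*.

### 2.2 Parameterised complexity

A problem with parameter $\kappa$ is in FPT if it is solvable in time $g(\kappa)\|\mathcal I\|^{O(1)}$ for a computable $g$. It is in XP if it is solvable in time $g(\kappa)\|\mathcal I\|^{g(\kappa)}$. ETH asserts that, for some $\varepsilon>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$.

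In Multicoloured Independent Set, we are given an $n$-vertex graph whose vertices are partitioned into $\ell$ classes. We seek an independent set with one vertex from each class. This problem is W[1]-hard in $\ell$, and under ETH it has no $g(\ell)n^{o(\ell)}$-time algorithm for any computable $g$ [5, 7].

### 2.3 Gaifman graphs and treewidth

Let $q$ be a $\mathrm{BCQ}^{\neq}$ with set of atoms $A$. Its *link graph* $L$ has vertex set $A$. Two distinct atoms are adjacent if they share a variable, or if an inequality of $q$ relates a variable of one to a variable of the other. We call $q$ *connected* if $L$ is connected.

The *branching* of $q$ is the largest number of pairwise non-adjacent neighbours of an atom, or $1$ if $L$ has no edges. It is at most $|A|$. Without inequalities it is also at most the maximum arity, because two atoms containing the same variable are adjacent.

Call an assignment of arbitrary constants to the variables *admissible* if it satisfies the inequalities of $q$.

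- A *match* is a pair $(a,f)\in A\times\mathbf{db}$ such that some admissible assignment maps $a$ to $f$.
- Matches $(a,f)$ and $(a',f')$ with adjacent atoms are *compatible* if a single admissible assignment maps $a$ to $f$ and $a'$ to $f'$.
- A *partial solution* is a set $S$ of matches with distinct atoms in which any two matches with adjacent atoms are compatible.

We write $\mathrm{at}(S)$ for the set of atoms of $S$, and $S|_C$ for its matches with atoms in $C$. We say that $S$ is *in* $\mathbf p\subseteq\mathbf{db}$ if all its facts belong to $\mathbf p$. It is a *solution* if $\mathrm{at}(S)=A$. Every shared variable and every inequality is checked within one atom or a pair of adjacent atoms. Hence, as in [16],
$$\mathbf p\models q\iff\text{there is a solution in }\mathbf p.\tag{1}$$

**Definition 2.1 (Gaifman graph [16]).** The graph $G$ has vertex set $\mathbf{db}$. Two distinct facts are adjacent if they lie in a common conflict or are the facts of two compatible matches. Its treewidth is $\mathrm{tw}_G(\mathcal I)$. For a union of queries, we take the union of the graphs.

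For FDs this is exactly the graph of [16]. For DCs, that paper also adds edges for some non-minimal inconsistent sets. This can only increase the treewidth, so our upper bounds apply to its definition too.

A *tree decomposition* assigns a bag $b_u$ of vertices to each node $u$ of a rooted tree. Each edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. In a *nice* decomposition, the root and the leaves have empty bags, and each non-leaf node is of one of three kinds:

- an *introduce* node adds one vertex to the bag of its only child;
- a *forget* node removes one vertex from the bag of its only child;
- a *join* node has two children, both with the same bag as itself.

If the treewidth is at most $t$, a nice decomposition of width at most $t$ and polynomial size can be found in time $2^{O(t^3)}\|\mathcal I\|^{O(1)}$ [4, 7]. We always take $t\ge1$.

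## 3 Warm-up: Self-Joins and Unions

We first observe that repeated relation names must be restricted. The reductions are the usual ones (compare [3, 17]), and only their widths need attention.

**Proposition 3.1.** *Under PKs, CQA is*

1. *$\Pi_2^p$-complete for BCQs of arity at most three on instances with $\mathrm{tw}_G\le10$, and*
2. *coNP-hard for unions of self-join-free BCQs on instances with $\mathrm{tw}_G\le1$.*

*Proof.* For (1), membership holds because repairs can be recognised in polynomial time and query evaluation is in NP. For hardness, consider $\forall y_1\dots y_n\exists\vec z\,\psi$ with $\psi$ in 3CNF. The database contains the blocks $\{P_i(\underline 0,0),P_i(\underline 0,1)\}$ for $i\in[n]$, the facts $\mathit{Not}(0,1)$ and $\mathit{Not}(1,0)$, and the seven facts $\mathit{Or}(\vec b)$ for nonzero $\vec b\in\{0,1\}^3$.

The query has one variable for each literal. Its atoms are $P_i(\underline0,y_i)$ for each $i$, $\mathit{Not}(x,\bar x)$ for each propositional variable $x$, and $\mathit{Or}(l_1,l_2,l_3)$ for each clause. All repairs satisfy the query exactly when the formula is true. Deleting the nine $\mathit{Not}$- and $\mathit{Or}$-facts from $G$ leaves a matching, so $\mathrm{tw}_G\le10$.

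For (2), keep only the $P_i$-blocks. Given a DNF formula without contradictory terms, replace $y_i$ by $P_i(\underline0,1)$ and $\neg y_i$ by $P_i(\underline0,0)$. All repairs satisfy the resulting union exactly when the formula is a tautology, and $G$ is a matching. ∎

Even without self-joins, the straightforward dynamic program is too large.

**Example 3.2.** Consider the *star query*
$$\exists\vec x\,\vec y\ \Big(Z(x_1,\dots,x_n)\wedge\bigwedge_{i\in[n]}P_i(\underline{y_i},x_i)\Big).$$
Suppose that $Z(0,\dots,0)$ is the only $Z$-fact and forms a bag by itself. The part of a repair below this bag may contain facts $P_i(\cdot,0)$ for any set of indices $i$, which gives $2^n$ behaviours. However, a falsifying repair misses some index both below and above the bag. To decide CQA, it suffices to retain, for each $i$, one lower part that misses $i$. ◀

## 4 Deciding Certainty on Gaifman Graphs

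We now generalise Example 3.2. Fix an instance with $\mathrm{tw}_G\le t$ whose query has multiplicity $c$ and branching $d$, and put
$$k=c(t+1),\qquad M=\binom{k}{\lfloor k/2\rfloor},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
Any set of at most $t+1$ facts occurs in at most $k$ matches. Until Theorem 4.8, we assume that $q$ is connected.

Fix a nice tree decomposition of $G$ of width at most $t$. Let $V_u$ be the union of the bags in the subtree rooted at $u$, and let $W_u=V_u\setminus b_u$. Then
$$\text{no edge of }G\text{ joins }W_u\text{ to }\mathbf{db}\setminus V_u.\tag{2}$$

### 4.1 Certificates for the failure of a query

**Definition 4.1 (Pieces and blockers).** Let $\mathbf s\subseteq\mathbf{db}$ with $|\mathbf s|\le t+1$.

1. A *piece over* $\mathbf s$ is a pair $(S,C)$, where $C\subseteq A$ is nonempty and connected in $L$, and $S$ is a partial solution in $\mathbf s$ with $\mathrm{at}(S)=N(C)$.
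2. A set $\mathbf p\subseteq\mathbf{db}$ *realises* $(S,C)$ if there is a partial solution $T$ in $\mathbf p$ such that $\mathrm{at}(T)=C$ and $S\cup T$ is a partial solution. We call $T$ a *witness*. The facts of $S$ need not belong to $\mathbf p$.
3. The *pieces of* a partial solution $S$ in $\mathbf s$ are the pairs $(S|_{N(C)},C)$, where $C$ ranges over the components of $L-\mathrm{at}(S)$.
4. A *blocker* for $\mathbf s$ is a set of pieces over $\mathbf s$ that contains a piece of every partial solution in $\mathbf s$, including the empty one.

Each $S$ is the first entry of at most $d$ pieces. For $S=\emptyset$, the only such piece is $(\emptyset,A)$. Otherwise, fix $a\in\mathrm{at}(S)$. The possible sets $C$ are distinct components of $L-\mathrm{at}(S)$, and each contains a neighbour of $a$. These neighbours are pairwise non-adjacent, so there are at most $d$ of them. In particular, there are at most $d2^k$ pieces over $\mathbf s$.

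The facts of compatible matches are equal or adjacent. Therefore,
$$\text{the facts of a witness induce a connected subgraph of }G.\tag{3}$$

The next lemma shows that a blocker can be checked separately on the two sides of a bag.

**Lemma 4.2.** *Let $\mathbf r\subseteq\mathbf{db}$, and let $\mathcal D$ be a blocker for $\mathbf r\cap b_u$. If neither $\mathbf r\cap W_u$ nor $\mathbf r\setminus V_u$ realises a member of $\mathcal D$, then $\mathbf r\not\models q$.*

*Proof.* Suppose that $T$ is a solution in $\mathbf r$, and let $S$ consist of its matches with facts in $b_u$. The blocker contains a piece $(S|_{N(C)},C)$ of $S$. Then $T|_C$ is a witness for this piece whose facts avoid $b_u$. By (2) and (3), these facts all lie in $W_u$ or all lie outside $V_u$, a contradiction. ∎

Choosing a piece independently for each partial solution gives an exponent of order $2^k$. To improve on this, we distinguish three kinds of pieces over a fixed set $\mathbf s$. Let $w(a)$ be the number of matches $(a,f)$ with $f\in\mathbf s$, and extend $w$ additively to sets of atoms. Thus $w(A)\le k$. A piece $(S,C)$ is

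- *free* if $w(C)=0$;
- *light* if $w(C)>0$ and $2w(C)+w(N(C))\le k$;
- *heavy* otherwise.

**Lemma 4.3.** *A partial solution in $\mathbf s$ has at most one heavy piece.*

*Proof.* Let $C,C'$ be distinct components of $L-\mathrm{at}(S)$ with $w(C)\le w(C')$. The sets $C$, $C'$ and $N(C)$ are pairwise disjoint. Hence
$$2w(C)+w(N(C))\le w(C)+w(C')+w(N(C))\le k,$$
and the piece belonging to $C$ is not heavy. ∎

The following is a weighted version of the counting behind the golden-ratio bound on minimal separators of Fomin and Villanger [12].

**Lemma 4.4.** *There are at most $k\varphi^k$ light pieces over $\mathbf s$.*

*Proof.* The function $x\mapsto\varphi^x-\varphi^{-x}$ is convex for $x\ge0$ and takes the values $0$ and $1$ at $0$ and $1$. Hence $1-\varphi^{-2x}\ge x\varphi^{-x}$ for all integers $x\ge0$.

Mark each atom $a$ independently with probability $\varphi^{-2w(a)}$. Let $C$ be the second entry of a light piece. The probability that $C$ is a component of the subgraph induced by the marked atoms is
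$$\varphi^{-2w(C)}\prod_{a\in N(C)}\big(1-\varphi^{-2w(a)}\big)\ \ge\ \varphi^{-2w(C)-w(N(C))}\prod_{a\in N(C)}w(a)\ \ge\ \varphi^{-k}\prod_{a\in N(C)}w(a).$$
The last product bounds the number of pieces with second entry $C$. The marked subgraph always has at most $k$ components of positive weight. Thus the probabilities sum to at most $k$ over all such $C$, and the bound follows. ∎

We use two classical facts about antichains of subsets of a $k$-element set. Each antichain has at most $M$ members (Sperner [23]), and there are at most $3^M$ antichains (Hansel [18]). Put
$$K=(3d)^M\cdot2^{k\varphi^k}.$$
Since $M=\Theta(2^k/\sqrt k)$ and $\varphi<2$, we have $K=(d+1)^{O(2^k/\sqrt k)}$. We can now state the key lemma.

**Lemma 4.5.** *Given $\mathbf s$ with $|\mathbf s|\le t+1$, one can compute in time $K2^{O(k)}\|\mathcal I\|^{O(1)}$ a list $\mathsf{List}(\mathbf s)$ of at most $K$ blockers for $\mathbf s$ with the following property. Whenever $\mathbf s\subseteq\mathbf r\subseteq\mathbf{db}$ and $\mathbf r\not\models q$, the list contains a blocker none of whose members is realised by $\mathbf r$.*

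*Proof.* A *seed* is a set $\mathcal P$ of free and light pieces over $\mathbf s$ in which the first entries of the free pieces are distinct and form an antichain. There are at most $3^M$ choices for the antichain and at most $d^M$ choices for the corresponding second entries. By Lemma 4.4, there are at most $2^{k\varphi^k}$ choices for the light pieces. So there are at most $K$ seeds, and backtracking enumerates them within the stated time.

We complete a seed $\mathcal P$ as follows. For each partial solution in $\mathbf s$ with no piece in $\mathcal P$, add its heavy piece, which is unique by Lemma 4.3. If some such partial solution has no heavy piece, discard the seed. The completed seeds are blockers, and they form $\mathsf{List}(\mathbf s)$.

Now let $\mathbf r$ be as in the statement. Call a piece *dead* if $\mathbf r$ does not realise it. Every partial solution $S$ in $\mathbf s$ has a dead piece. Otherwise, the union of $S$ with one witness for each of its pieces would be a solution in $\mathbf r$, since distinct components of $L-\mathrm{at}(S)$ are not adjacent.

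Let $\mathcal A$ consist of the inclusion-minimal first entries of dead free pieces. For each $S\in\mathcal A$, choose one dead free piece $(S,C_S)$. These pieces, together with all dead light pieces, form a seed $\mathcal P$. We show that this seed is not discarded and that its completion adds only dead pieces.

Let $S$ be a partial solution in $\mathbf s$ with no piece in $\mathcal P$, and let $(S',C)$ be a dead piece of $S$. This piece is not light, because $\mathcal P$ contains all dead light pieces.

Suppose that it is free. Then some $S''\in\mathcal A$ satisfies $S''\subseteq S'\subseteq S$. The set $C_{S''}$ has weight zero, whereas every atom of $S$ has positive weight. Thus $C_{S''}$ is disjoint from $\mathrm{at}(S)$. It is connected, and $N(C_{S''})=\mathrm{at}(S'')\subseteq\mathrm{at}(S)$. Hence it is a component of $L-\mathrm{at}(S)$. This makes $(S'',C_{S''})\in\mathcal P$ a piece of $S$, a contradiction.

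Consequently, $(S',C)$ is the heavy piece of $S$. So the piece added for $S$ exists and is dead. ∎

### 4.2 The algorithm

A consistent set $\mathbf p$ *excludes* a fact $f$ if $\mathbf p\cup\{f\}$ is inconsistent. A *partial repair at* $u$ is a consistent set $\mathbf p\subseteq V_u$ that excludes every fact of $W_u\setminus\mathbf p$. We associate two objects with it:

- its *type* is the pair $(\mathbf p\cap b_u,\ \{f\in b_u\mid\mathbf p\text{ excludes }f\})$;
- its *profile* is the set of pieces over $\mathbf p\cap b_u$ that $\mathbf p\cap W_u$ realises.

There are at most $3^{t+1}$ types at each node. At the root, the partial repairs are exactly the repairs, and a repair satisfies $q$ exactly when its profile contains $(\emptyset,A)$. The next two lemmas are proved in Appendix A.

**Lemma 4.6.** *If $\mathbf r$ is a repair, then $\mathbf r\cap V_u$ is a partial repair at $u$. If $\mathbf p$ is a partial repair at $u$ of the same type, then $\mathbf p\cup(\mathbf r\setminus V_u)$ is a repair.*

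**Lemma 4.7.** *Let $\mathbf p\subseteq V_u$. If $\mathbf p$ is a partial repair at $u$, then $\mathbf p\cap V_v$ is a partial repair at each child $v$.*

*Conversely, suppose that these restrictions are partial repairs. From their types and profiles, together with $\mathbf p\cap b_u$, one can decide whether $\mathbf p$ is a partial repair at $u$ and, if so, compute its type and profile. This takes time $2^{O(k)}\|\mathcal I\|^{O(1)}$.*

> **Algorithm 1.** Process the nodes $u$ from the leaves to the root.
>
> 1. Compute the family $\mathcal C_u$ of all partial repairs $\mathbf p$ at $u$ such that $\mathbf p\cap V_v\in\mathcal F_v$ for each child $v$. Compute their types and profiles.
> 2. Start with $\mathcal F_u=\emptyset$. For each type $(\mathbf s,\mathbf s')$ and each $\mathcal D\in\mathsf{List}(\mathbf s)$, look for a member of $\mathcal C_u$ of this type whose profile is disjoint from $\mathcal D$. If there is one, add one such member to $\mathcal F_u$.
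>
> Accept if and only if the family $\mathcal F_u$ at the root is empty.

**Theorem 4.8.** *Let $\Sigma$ be a set of FDs, or of DCs with boundedly many atoms. Let $q$ be a $\mathrm{BCQ}^{\neq}$ of multiplicity $c$ and branching $d$, and let $\mathrm{tw}_G(\mathcal I)\le t$. Then CQA can be decided in time*
$$(d+1)^{O(2^k/\sqrt k)}\cdot\|\mathcal I\|^{O(1)},\qquad\text{where }k=c(t+1).$$
*For self-join-free $q$, this is $(d+1)^{O(2^t/\sqrt t)}\cdot\|\mathcal I\|^{O(1)}$.*

*Proof.* The query is the conjunction of the queries formed by the components of $L$, each with its own inequalities. It holds in all repairs exactly when each component query does. Passing to a component query increases none of $c$, $d$ and $\mathrm{tw}_G$. We may therefore assume that $q$ is connected and run Algorithm 1.

*Correctness.* Every blocker for $\emptyset$ contains $(\emptyset,A)$, so every set retained at the root is a falsifying repair. For the converse, we prove the following statement by induction on the tree.

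> $(*)$ For every falsifying repair $\mathbf r$, there is a falsifying repair $\mathbf r'$ that agrees with $\mathbf r$ outside $W_u$ and satisfies $\mathbf r'\cap V_u\in\mathcal F_u$.

Apply the induction hypothesis to the children of $u$ in turn. The application to a child $v$ changes the repair only within $W_v\subseteq W_u$. At a join node, the second application preserves the outcome of the first, because $W_{v_2}\cap V_{v_1}=\emptyset$. We obtain a falsifying repair $\mathbf r_1$ that agrees with $\mathbf r$ outside $W_u$. By Lemma 4.6, $\mathbf r_1\cap V_u\in\mathcal C_u$. At a leaf, this holds with $\mathbf r_1=\mathbf r$.

By Lemma 4.5, some $\mathcal D\in\mathsf{List}(\mathbf r_1\cap b_u)$ has no member realised by $\mathbf r_1$. In particular, the profile of $\mathbf r_1\cap V_u$ is disjoint from $\mathcal D$. Step 2 therefore retains some $\mathbf p$ of the same type whose profile is disjoint from $\mathcal D$.

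By Lemma 4.6, $\mathbf r'=\mathbf p\cup(\mathbf r_1\setminus V_u)$ is a repair. Neither $\mathbf p\cap W_u$ nor $\mathbf r_1\setminus V_u$ realises a member of $\mathcal D$, so $\mathbf r'$ is falsifying by Lemma 4.2. This proves $(*)$. Applied to the root, $(*)$ shows that the algorithm rejects whenever a falsifying repair exists.

*Running time.* We have $|\mathcal F_u|\le3^{t+1}K$. A member of $\mathcal C_u$ is determined by a subset of $b_u$ and one retained set for each child. Thus Step 1 examines at most $2^{t+1}(3^{t+1}K)^2$ combinations. By Lemmas 4.5 and 4.7, each node takes time $K^32^{O(k)}\|\mathcal I\|^{O(1)}$. The stated bound covers this, as well as the computation of the decomposition. ∎

The two bounds on the branching from Section 2.3 give the following.

**Corollary 4.9.** *For the constraints of Theorem 4.8, CQA for self-join-free $\mathrm{BCQ}^{\neq}$s is in XP when parameterised by $\mathrm{tw}_G$. For self-join-free BCQs, it is in FPT when parameterised by $\mathrm{tw}_G$ plus the maximum arity.*

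### 4.3 A common refinement of the two widths

The solution-conflict hypergraph of [16] has as hyperedges the conflicts and the minimal subsets of $\mathbf{db}$ that satisfy $q$. Its treewidth $\mathrm{tw}_H$ is that of the graph obtained by turning each hyperedge into a clique. The measures $\mathrm{tw}_H$ and $\mathrm{tw}_G$ are incomparable [16]. For self-join-free queries, our algorithm works with a measure below both.

Let $G^*$ be the subgraph of $G$ that retains the conflict edges and the edges arising from two compatible matches in a common solution. Write $\mathrm{tw}^*$ for its treewidth. If $q$ is self-join-free, the facts of a solution form a minimal set satisfying $q$. Hence $\mathrm{tw}^*\le\min(\mathrm{tw}_G,\mathrm{tw}_H)$.

**Example 4.10.** Take $q=\exists xyzz'\,(R(x,y)\wedge S(y,z)\wedge T(z,z'))$ and no constraints. Let $\mathbf{db}$ consist of $S(0,0)$ and the facts $R(i,0)$, $T(0,i)$, $R(i,1)$ and $S(1,i)$ for $i\in[n]$. The first two families give $\mathrm{tw}_H\ge n$, and the last two give $\mathrm{tw}_G\ge n$. Yet $G^*$ is a star together with isolated vertices. ◀

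**Corollary 4.11.** *For self-join-free $\mathrm{BCQ}^{\neq}$s and the constraints of Theorem 4.8, CQA can be decided in time $\|\mathcal I\|^{O(2^t/\sqrt t)}$, given a bound $t\ge\mathrm{tw}^*(\mathcal I)$.*

*Proof.* Any solution embeds $L$ into $G^*$. So if $L$ has treewidth greater than $t$, there is no solution and we reject. Otherwise, finding a solution is a binary constraint satisfaction problem with constraint graph $L$. It can be solved in time $\|\mathcal I\|^{O(t)}$ from a decomposition of $L$, also with two prescribed matches [14].

If there is no solution, we reject. Otherwise, we restrict compatibility to pairs that lie in a common solution. This changes neither the solutions of $q$ nor those of its component queries. Properties (1)–(3) then hold with $G^*$ in place of $G$, and conflicts remain cliques. The proof of Theorem 4.8 now applies unchanged. ∎

## 5 Lower Bounds for Primary Keys

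### 5.1 The degree of the polynomial

Lemma 4.5 allows one choice of a free piece for each member of an antichain. We show that so many independent choices can really occur.

**Theorem 5.1.** *CQA for self-join-free BCQs and PKs is co-W[1]-hard when parameterised by $t=\mathrm{tw}_G$. Under ETH, it cannot be decided in time*
$$g(t)\cdot\|\mathcal I\|^{o(2^t/\sqrt t)}$$
*for any computable function $g$.*

*Proof.* Let $F=(U,E)$, with classes $U_1,\dots,U_\ell$, be an instance of Multicoloured Independent Set, where $\ell\ge2$. Let $s\ge2$ be the least integer with $\binom{s}{\lfloor s/2\rfloor}\ge\ell$. Consecutive central binomial coefficients differ by a factor of at most two, so $\ell=\Theta(2^s/\sqrt s)$. Choose distinct sets $J_1,\dots,J_\ell\subseteq[s]$ of size $\lfloor s/2\rfloor$, and write $J(v)=J_i$ for $v\in U_i$.

*The query.* The atoms of $q$ are
$$Z(z_1,\dots,z_s),\qquad H_j\big(z_j,(x_{v,j})_{v:\,j\in J(v)}\big)\ \ (j\in[s]),\qquad P_v\big(\underline{y_v},(x_{v,j})_{j\in J(v)}\big)\ \ (v\in U).$$
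In the link graph, $Z$ is adjacent to every $H_j$, and $P_v$ is adjacent to those $H_j$ with $j\in J(v)$. There are no other edges.

*The database.* Let $\Gamma$ be the disjoint union of $[\ell]$ and $E$, and call its members *tests*. Each test $\gamma$ has a *list* $\Lambda(\gamma)\subseteq U$, given by $\Lambda(i)=U_i$ and $\Lambda(\{u,v\})=\{u,v\}$. It also has an *address* $\pi_\gamma$ of length $s$. Using a fresh constant $*$, we define
$$\pi_\gamma(j)=\begin{cases}*&\text{if }\gamma\in[\ell]\text{ and }j\in J_\gamma,\\ \gamma&\text{otherwise.}\end{cases}$$
Write $H_j[\alpha]$ for $H_j(\alpha,\dots,\alpha)$, and $P_v[\alpha,\gamma]$ for $P_v(\underline\alpha,\pi_\gamma|_{J(v)})$. The database consists of:

1. $Z(\pi_\gamma)$, $H_j[\pi_\gamma(j)]$ and $H_j[*]$, for all $\gamma\in\Gamma$ and $j\in[s]$;
2. the singleton block $\{P_v[\gamma,\gamma]\}$, for all $\gamma\in\Gamma$ and $v\notin\Lambda(\gamma)$;
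3. the block $\{P_v[e,i],\,P_v[e,e]\}$, for all $e\in E$ and $v\in e$, where $i$ is the index with $v\in U_i$.

For each $v$, the map $\gamma\mapsto\pi_\gamma|_{J(v)}$ is injective. Indeed, this tuple has all its entries in $\{*,\gamma\}$. It consists entirely of $*$ only if $\gamma\in[\ell]$ and $J(v)\subseteq J_\gamma$. Since the sets $J_i$ form an antichain, this happens only for the test $\gamma$ with $v\in U_\gamma$.

*Correctness.* Say that $v$ is *missing at* $\gamma$ in a repair if the repair contains no fact $P_v[\cdot,\gamma]$. A solution using $Z(\pi_\gamma)$ must use $H_j[\pi_\gamma(j)]$ for each $j$. By injectivity, it must then use a fact $P_v[\cdot,\gamma]$ for each $v$. Conversely, any such facts form a solution. Thus a repair is falsifying exactly when some vertex is missing at every test. By item 2, a vertex missing at $\gamma$ belongs to $\Lambda(\gamma)$.

Given a falsifying repair, choose for each $i\in[\ell]$ a vertex $v_i\in U_i$ missing at $i$. Suppose that $e=\{v_i,v_{i'}\}$ is an edge. The repair omits $P_{v_i}[e,i]$ and $P_{v_{i'}}[e,i']$, so it contains $P_{v_i}[e,e]$ and $P_{v_{i'}}[e,e]$. Then no vertex is missing at $e$, a contradiction. Hence $\{v_1,\dots,v_\ell\}$ is independent.

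Conversely, let $Y$ be a multicoloured independent set. From each block in item 3, choose $P_v[e,e]$ if $v\in Y$, and $P_v[e,i]$ otherwise. The vertex of $Y\cap U_i$ is missing at $i$. Every edge $e$ has an endpoint outside $Y$, and this endpoint is missing at $e$. So the repair is falsifying.

*Treewidth.* Put $B_*=\{H_j[*]\mid j\in[s]\}$ and $B_\gamma=\{H_j[\pi_\gamma(j)]\mid j\in[s]\}$. Every edge of $G$ is a block from item 3, or joins a fact $Z(\pi_\gamma)$ or $P_v[\cdot,\gamma]$ to a member of $B_\gamma$. Moreover, if $v\in U_i$, all $H$-neighbours of $P_v[e,i]$ belong to $B_*$.

Take $B_*$ as the root bag, and attach $B_i$ to it for each $i\in[\ell]$. For an edge $e=\{u,v\}$, let $f'_u=P_u[e,e]$ and $f'_v=P_v[e,e]$, and let $f_u$ and $f_v$ be the other facts of their blocks. Attach to the root the path with bags
$$B_*\cup\{f_u,f_v\},\qquad\{f_u,f_v,f'_u,f'_v\},\qquad B_e\cup\{f'_u,f'_v\},\qquad B_e.$$
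Finally, attach to each $B_\gamma$ a leaf $B_\gamma\cup\{f\}$ for $f=Z(\pi_\gamma)$ and for each $f=P_v[\gamma,\gamma]$ from item 2.

All edges are covered, and the bags containing any given fact are connected. No bag has more than $s+2$ facts, so $\mathrm{tw}_G\le s+1$. We make the treewidth exactly $t=s+1$ by adding a block of $s+2$ facts over a relation name not used in $q$. This does not affect the answer.

The construction takes polynomial time and yields a no-instance exactly when $F$ has a multicoloured independent set. Since $2^t/\sqrt t=\Theta(\ell)$, both claims follow. ∎

### 5.2 Bounded arity

For self-join-free BCQs of fixed arity, Theorem 4.8 gives time $2^{2^{O(t)}}\|\mathcal I\|^{O(1)}$. The double exponential is necessary, even for the larger parameter used in [16]. We take the reduction of Fuxman and Miller [15] and route its join through a separator of logarithmic size, in the spirit of Lampis and Mitsou [20].

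**Theorem 5.2.** *Let $\kappa$ be $\mathrm{tw}_G$ plus the number of query atoms. Under ETH, CQA for PKs and self-join-free BCQs of arity at most three cannot be decided in time $2^{2^{o(\kappa)}}\|\mathcal I\|^{O(1)}$.*

*Proof.* Take a 3CNF formula with $n$ variables. For each variable $x$, replace $\neg x$ by a new variable $\bar x$, and add the clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$. Every clause is now entirely positive or entirely negative. Name the $2n$ variables by distinct bit strings of length $s=\lceil\log_2 2n\rceil$.

The query has the atoms $P_0(\underline x,u_0)$ and $P'_0(\underline{x'},u'_0)$ and, for $j\in[s]$, the atoms
$$P_j(u_{j-1},u_j,y_j),\qquad E_j(y_j,y'_j),\qquad P'_j(u'_{j-1},u'_j,y'_j).$$
The database contains $E_j(0,0)$ and $E_j(1,1)$ for each $j$. For every occurrence $o$ of a variable named $\beta_1\dots\beta_s$ in a positive clause $\gamma$, it contains $P_0(\underline\gamma,o)$ and all facts $P_j(o,o,\beta_j)$. Negative clauses are encoded in the same way with the primed relations.

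A repair selects one occurrence from each clause. It satisfies the query exactly when some variable is selected in both a positive and a negative clause. Thus a falsifying repair exists exactly when the formula is satisfiable.

Deleting the $2s$ facts of the relations $E_j$ leaves disjoint cliques of size at most three with pendant paths. Hence $\mathrm{tw}_G\le2s+2$ and $\kappa\le5s+4$. The assumed algorithm would solve 3SAT in time $2^{n^{o(1)}}n^{O(1)}$, contradicting ETH. ∎

## 6 Counting Repairs

Algorithm 1 discards partial repairs, so it does not count them. Keeping all profiles gives a counting algorithm that is exponential in the branching.

**Theorem 6.1.** *In the setting of Theorem 4.8, suppose that $q$ is connected, or that $q$ is self-join-free and $\Sigma$ consists of FDs. Then #CQA can be solved in time $2^{O(d2^k)}\|\mathcal I\|^{O(1)}$. In particular, for self-join-free BCQs and FDs, it is fixed-parameter tractable in $\mathrm{tw}_G$ plus the maximum arity.*

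*Proof.* Let $q$ be connected. At each node, we store the number of partial repairs with each type and profile. There are at most $3^{t+1}2^{d2^k}$ entries.

A subset of $V_u$ corresponds uniquely to a subset of $b_u$ together with, for each child $v$, a subset of $V_v$ that agrees with it on $b_u\cap b_v$. We go through all subsets of $b_u$ and all choices of one agreeing table entry per child. Lemma 4.7 determines to which entry at $u$, if any, the choice contributes. Its contribution is the product of the chosen counts. The answer is the count at the root for the profile $\{(\emptyset,A)\}$.

Now let $q$ be self-join-free and let $\Sigma$ consist of FDs. Partition $\mathbf{db}$ by the components of $q$ according to relation names, assigning unused relation names to the first component. No conflict meets two parts. The answer is therefore the product of the answers for the component queries on their parts. ∎

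Unless $\mathrm{FP}=\#\mathrm P$, the dependence on $d$ cannot be made polynomial, even at treewidth two.

**Theorem 6.2.** *Under PKs, #CQA is #P-hard under Turing reductions for the star queries of Example 3.2 on instances with $\mathrm{tw}_G\le2$.*

*Proof.* We reduce from counting the independent sets of a graph, which is #P-hard [22]. Let the graph have vertex set $[n]$ and edge set $E$, and take the star query with $n$ leaves. With fresh constants $*$, $\circ$ and $\bullet$, the database contains:

1. $Z(*,\dots,*)$, and $Z(e,\dots,e)$ for each $e\in E$;
2. the singleton block $\{P_v(\underline e,e)\}$ for $e\in E$ and $v\notin e$;
3. the block $\{P_v(\underline e,e),P_v(\underline e,*)\}$ for $e\in E$ and $v\in e$;
4. the block $\{P_v(\underline i,*),P_v(\underline i,\circ),P_v(\underline i,\bullet)\}$ for $v\in[n]$ and $i\in[n-\deg v]$.

In $G$, each $e\in E$ gives a six-cycle through $Z(*,\dots,*)$, and these cycles are otherwise disjoint. Item 2 gives pendant vertices, and item 4 gives triangles attached by bridges. Hence $\mathrm{tw}_G\le2$.

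There are $R=4^{|E|}3^{n^2-2|E|}$ repairs. Call a repair *regular* if, for no edge $e=\{u,v\}$, it contains both $P_u(\underline e,e)$ and $P_v(\underline e,e)$. There are $R_0=3^{n^2-|E|}$ regular repairs, and all other repairs satisfy the query. A regular repair satisfies the query exactly when it *covers* every vertex $v$, meaning that it contains some fact $P_v(\cdot,*)$.

Choose a regular repair uniformly at random. Each edge independently covers one of the three nonempty sets of its endpoints, each with probability $1/3$. Each block from item 4 independently covers its vertex with probability $1/3$, and so leaves it uncovered with probability $2/3$.

For the computation, we want this last probability to be $1/3$ as well. We therefore give each relation $P_v$ its item-4 blocks in the following modified form, which defines the final database. For each $v$ and $i\in[n-\deg v]$, choose any $v'\in[n]\setminus\{v\}$ (we may assume $n\ge2$) and a fresh constant $e=e_{v,i}$. Replace the block by

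- the fact $Z(e,\dots,e)$;
- the blocks $\{P_v(\underline e,e),P_v(\underline e,*)\}$ and $\{P_{v'}(\underline e,e),P_{v'}(\underline e,\circ)\}$;
- the singleton blocks $\{P_{v''}(\underline e,e)\}$ for all $v''\notin\{v,v'\}$.

This is the gadget for an edge $\{v,v'\}$, except that it cannot cover $v'$. It adds a tree attached to $Z(*,\dots,*)$, so the treewidth remains at most two. We impose the regularity condition on these gadgets too. There are now $n^2-|E|$ gadgets in total, so the numbers of repairs and of regular repairs are
$$R=4^{n^2-|E|},\qquad R_0=3^{n^2-|E|}.$$
As before, all non-regular repairs satisfy the query, and a regular repair does so exactly when it covers every vertex. Each vertex can be covered by exactly $n$ gadgets, and each of these fails to cover it with probability $1/3$.

Let $Y\subseteq[n]$. If $Y$ contains an edge, some vertex of $Y$ is always covered. If $Y$ is independent, the $n|Y|$ gadgets that can cover its vertices are distinct, so all of $Y$ is uncovered with probability $3^{-n|Y|}$. Write $\iota_j$ for the number of independent sets of size $j$. By inclusion–exclusion, the number of satisfying repairs is
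$$R-R_0+R_0\sum_{j=0}^n\iota_j\,(-3^{-n})^j.$$
From this number we obtain the integer $\sum_j\iota_j(-3^n)^{n-j}$. Since $0\le\iota_j\le2^n<3^n$, the numbers $\iota_j$ are its digits in base $-3^n$, and they can be recovered in polynomial time. Their sum is the number of independent sets. ∎

## 7 Conclusion

For self-join-free conjunctive queries under FDs, bounded treewidth of the Gaifman graph suffices for polynomial combined complexity of CQA. The same antichains govern the algorithm and the lower bound, giving the degree $\Theta(2^t/\sqrt t)$ under ETH. Under standard assumptions, tractability at bounded treewidth does not extend to unrestricted self-joins, to unions, or to counting with unbounded arity.

We leave two questions open. For self-join-free queries of fixed arity, what is the infimum of the constants $\alpha$ for which CQA is solvable in time $2^{O(\alpha^t)}\|\mathcal I\|^{O(1)}$? And for self-join-free queries of arbitrary arity, can the number of falsifying repairs be approximated in polynomial time for each fixed $t$? Lemma 4.5 may help with the latter, since at every bag it covers the falsifying repairs by polynomially many product sets.

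## A Partial Repairs

We use the description of repairs by conflicts [6]. A consistent set $\mathbf p$ excludes $f$ exactly when some conflict $e$ satisfies $f\in e\subseteq\mathbf p\cup\{f\}$. Conflicts are cliques of $G$, so (2) gives
$$\text{every conflict that meets }W_u\text{ is contained in }V_u.\tag{4}$$

**Proof of Lemma 4.6.** The set $\mathbf r\cap V_u$ is consistent. Each $f\in W_u\setminus\mathbf r$ is excluded by $\mathbf r$, and by (4) it is already excluded by $\mathbf r\cap V_u$. This proves the first statement.

Let $\mathbf r'=\mathbf p\cup(\mathbf r\setminus V_u)$. This set agrees with $\mathbf p$ on $V_u$. Since the types are equal, it agrees with $\mathbf r$ outside $W_u$. By (4), it therefore contains no conflict.

For maximality, let $f\in\mathbf{db}\setminus\mathbf r'$. If $f\in W_u$, then $\mathbf p$ excludes $f$. Otherwise $f\notin\mathbf r$, so there is a conflict $e$ with $f\in e\subseteq\mathbf r\cup\{f\}$. There are two cases.

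- If $e$ avoids $W_u$, then $e\subseteq\mathbf r'\cup\{f\}$.
- If $e$ meets $W_u$, then $e\subseteq V_u$. Hence $f\in b_u$, and $\mathbf r\cap V_u$ excludes $f$. By equality of types, $\mathbf p$ excludes $f$ too.

In all cases, $\mathbf r'$ excludes $f$. ∎

**Proof of Lemma 4.7.** The first statement follows from $W_v\subseteq W_u$ and from (4) applied to $v$. Now assume that all restrictions $\mathbf p\cap V_v$ are partial repairs.

*Types.* Every conflict contained in $V_u$ lies in $b_u$ or in $V_v$ for some child $v$. At a forget node, this holds because $V_u=V_v$. At any other node, $W_u$ is the union of the sets $W_v$, and (4) applies.

Consequently, $\mathbf p$ is consistent exactly when $\mathbf p\cap b_u$ is. In that case, $\mathbf p$ excludes $f\in b_u$ exactly when one of the following holds:

- $\mathbf p\cap b_u$ excludes $f$;
- for some child $v$, we have $f\in b_v$ and $\mathbf p\cap V_v$ excludes $f$.

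The second condition is recorded in the child's type. The only further requirement on a partial repair arises at a forget node: the forgotten fact must belong to $\mathbf p$ or be excluded by it. The child's type records this as well.

*Profiles.* At a leaf, the profile is empty.

At a node introducing $f$, we have $W_u=W_v$, and $f$ has no neighbour in $W_u$. In a piece $(S,C)$, every atom of $S$ has a neighbour in $C$. So if $S$ uses $f$, the piece has no witness in $W_u$. The profile therefore equals that of the child.

At a join node, $W_u$ is the disjoint union of $W_{v_1}$ and $W_{v_2}$, and no edge joins these two sets. By (3), the profile is the union of the two child profiles.

At a node forgetting $f$, we have $W_u=W_v\cup\{f\}$. We claim that a piece $(S,C)$ over $\mathbf p\cap b_u$ belongs to the profile exactly when there is a set $Y$ of matches such that

1. every member of $Y$ has the form $(a,f)$ with $a\in C$, and $Y=\emptyset$ if $f\notin\mathbf p$;
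2. $S\cup Y$ is a partial solution;
3. every piece $(S',C')$ of $S\cup Y$ with $C'\subseteq C$ belongs to the child's profile.

Since $N(C)=\mathrm{at}(S)$, the sets $C'$ in condition 3 are exactly the components of the subgraph of $L$ induced by $C\setminus\mathrm{at}(Y)$.

Given a witness $T$ for $(S,C)$ in $\mathbf p\cap W_u$, let $Y$ consist of its matches that use $f$. The restrictions $T|_{C'}$ are then witnesses in $\mathbf p\cap W_v$, so all three conditions hold.

Conversely, suppose that the conditions hold. The union of $Y$ with one witness in $\mathbf p\cap W_v$ for each piece in condition 3 is a witness for $(S,C)$, because distinct components $C'$ are not adjacent. This proves the claim.

There are at most $d2^k$ pieces and at most $2^c$ choices of $Y$. All computations therefore take time $2^{O(k)}\|\mathcal I\|^{O(1)}$. ∎
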